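# Beyond Gaussian Marginals: How Accurately Does Cross-Normalized Likelihood Measure Dependence?

Claude

*Autonomous unpublished manuscript*

## Abstract

The cross-normalized log-likelihood (XLL) of Wang, Sun and Grosse scores a model's predictive correlations after replacing its marginals with those of a reference model. For Gaussian data and a nearly exact reference, they showed that the joint divergence $J$ measured by XLL differs from the correlation divergence $K$ by $\mathcal O(b^{3/2}\sqrt\xi/\lambda)$. Here $b$ is the batch size, $\xi$ is the marginal error of the reference, and $\lambda$ is the smallest eigenvalue of the predicted correlation matrix. In this paper, we prove that
$$\big|\sqrt J-\sqrt K\big|\le\sqrt{\xi/\lambda}.$$
This inequality does not involve the batch size, holds for every finite $\xi$, and requires neither the data nor the reference marginals to be Gaussian. It is also the strongest dimension-free relation between these quantities: for $\lambda<1$, every triple $(K,J,\xi)$ that it allows is a limit of attainable triples. For the additive gap $|J-K|$ we obtain the bound $(\sqrt{2b\xi}+\xi)/\lambda$, whose order is optimal already for Gaussian data.

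## 1 Introduction

A predictive model that guides data collection must know how its errors at different inputs depend on each other. This is hard to test, because a joint likelihood rewards good marginals as well as good dependence. Wang, Sun and Grosse (2021) proposed to give all candidate models the same marginals, borrowed from a reference model, before comparing their joint likelihoods. They called the resulting score the *cross-normalized log-likelihood* (XLL).

However, the reference marginals are never exact, and their errors affect different candidates differently. The theorem of Wang et al. bounds this effect, with three limitations. It assumes that the data are jointly Gaussian. It assumes that the total marginal error $\xi$ of a batch is much smaller than one, although $\xi$ is a sum over the batch. Finally, its error term carries a factor $b^{3/2}$ and decays only like $\sqrt\xi$, even when the candidate's correlations are nearly perfect.

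In this paper, we remove all three limitations by comparing the *square roots* of the two divergences. On this scale, replacing the true marginals with the reference marginals moves the score by at most $\sqrt{\xi/\lambda}$. This holds for any data distribution and any reference with continuous marginal distribution functions. As a consequence, a candidate can outscore the true dependence structure in expectation only if its correlation divergence is at most $4\xi/\lambda$. This threshold is linear in the reference error.

We then ask whether anything stronger is true. Gaussian examples show that the constant in our inequality and the order of our additive bound are optimal. A family of non-Gaussian examples shows that the inequality describes exactly which values the three divergences can approach.

## 2 Setup

**Notations.** Let $\gamma=\mathcal N(0,1)$, with distribution function $\Phi$, and let $\gamma_b=\mathcal N(0,I_b)$. A random vector inside a KL divergence stands for its law. The *total correlation* $\mathrm{TC}(X)$ is the KL divergence from the law of $X$ to the product of its marginals. Inverses of distribution functions are quantile functions.

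**Data and reference.** The targets of a batch are $y\sim p$, where $p$ is any distribution on $\mathbb R^b$ with continuous marginal distribution functions $F_1,\dots,F_b$. The reference supplies continuous distribution functions $G_1,\dots,G_b$. Its error is
$$\xi=\sum_{i=1}^b\xi_i,\qquad \xi_i=\mathrm{KL}(F_i\|G_i),$$
and we assume throughout that $\xi<\infty$. The normal scores of the data under the true and the reference marginals are
$$Z_i=\Phi^{-1}(F_i(y_i)),\qquad Y_i=\Phi^{-1}(G_i(y_i)).\tag{1}$$
Each $Z_i$ has law $\gamma$. The law $p_c$ of $Z$ is the copula of $p$, written on the Gaussian scale.

**Candidate.** The candidate supplies a correlation matrix $C$ with smallest eigenvalue $\lambda\in(0,1]$, and we set $q_c=\mathcal N(0,C)$. Its cross-normalized prediction $q$ is the law of $\big(G_i^{-1}(\Phi(x_i))\big)_{i\le b}$ for $x\sim q_c$. Its XLL is $\log q(y)$. We compare
$$J=\mathrm{KL}(p\|q)\qquad\text{and}\qquad K=\mathrm{KL}(p_c\|q_c).$$
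The expected XLL equals $-J$ up to a term shared by all candidates. The quantity that one wants to measure is $K$.

**The Gaussian setting.** If $p$ is Gaussian with correlation matrix $C_{\rm gen}$ and the $G_i$ are Gaussian, these definitions reduce to those of Wang et al. In that case $p_c=\mathcal N(0,C_{\rm gen})$, and $2K$ is the LogDet divergence between $C_{\rm gen}$ and $C$. Their Theorem 1 states that
$$|J-K|=\mathcal O\!\left(\frac{b^{3/2}}{\lambda}\sqrt\xi\right)\qquad\text{if }\xi\ll1.\tag{2}$$

## 3 Bounding the Error of XLL

In this section, we present the dimension-free bound, its additive counterpart, and the resulting guarantee for rankings. Formal statements and proofs are in Appendix A.

### 3.1 A Dimension-Free Bound

Our main result, Theorem 1, says that $J$ is finite exactly when $K$ is, and that in this case
$$\boxed{\ \big|\sqrt J-\sqrt K\big|\le\sqrt{\xi/\lambda}\ }\tag{3}$$
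In particular, $|J-K|\le\epsilon K+(1+1/\epsilon)\,\xi/\lambda$ for every $\epsilon>0$. The inequality is homogeneous, so it also holds for the per-point quantities $J/b$, $K/b$ and $\xi/b$.

The proof follows the line $(1-t)Z+tY$, whose divergence from $q_c$ is $K$ at $t=0$ and $J$ at $t=1$. Inequality (3) amounts to saying that the parabola
$$(1-t)K+tJ+t(t-1)\,\xi/\lambda$$
is nonnegative outside $[0,1]$. It is therefore enough to find, for each such $t$, a distribution whose divergence from $q_c$ lies below the parabola.

The line itself does not provide one. For example, if $Y=2Z$, it collapses to a point at $t=-1$. We repair this by adding conditionally centered noise to each coordinate separately. Such noise cannot increase the total correlation, and it can be chosen so that the marginal costs fit under the parabola.

### 3.2 The Additive Gap

For the quantity in (2), Corollary 1 gives
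$$|J-K|\le\min\left\{2\sqrt{\frac{K\xi}{\lambda}},\ \frac{\sqrt{2b\xi}}{\lambda}\right\}+\frac\xi\lambda.\tag{4}$$
The second entry of the minimum improves (2) by a factor of $b$ for every candidate. The first entry is better for accurate candidates. When $K=\mathcal O(\xi/\lambda)$, the whole gap is $\mathcal O(\xi/\lambda)$.

### 3.3 When Can a Ranking Be Trusted?

Consider two candidates whose correlation matrices have eigenvalues at least $\lambda$. If the expected XLL of the first is at least that of the second, then
$$\sqrt{K_1}\le\sqrt{K_2}+2\sqrt{\xi/\lambda}.\tag{5}$$
If the second candidate is correct, this gives $K_1\le4\xi/\lambda$, whereas (2) gives $K_1=\mathcal O(b^{3/2}\sqrt\xi/\lambda)$. In practice XLL is averaged over batches and reference models. Corollary 2 shows that the guarantee survives this averaging.

## 4 Related Works

**Scoring dependence.** The closest work is the bound (2) of Wang et al. (2021), and we know of no later sharpening of it. Fissler and Hoga (2024) proved that copulas admit no strictly consistent score in general, but do when the marginals are known. Their Remark 11 points out that their guarantee is lost under misspecified marginals. Inequality (5) supplies a quantitative substitute for the logarithmic score and Gaussian copula forecasts.

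**Copula decompositions.** Exact decompositions of the KL divergence into marginal and copula parts are known (see Tran, 2018, Proposition 20). Their copula part still depends on both sets of marginals. The same kind of remainder appears in the error decomposition of Chen and van Leeuwen (2026). Our results control this remainder.

**Relaxed triangle inequalities.** For three Gaussians, Zhang et al. (2021) bounded $d_{13}$ in terms of $d_{12}$ and $d_{23}$ independently of the dimension, where $d_{jk}=\mathrm{KL}(\mathcal N_j\|\mathcal N_k)$. Xiao et al. (2026) found the optimal such bound. In the Gaussian setting these results can be used to bound $J$ from above, by passing through the Gaussian with the true marginals and correlation matrix $C$.

However, $\sqrt{\mathrm{KL}}$ violates the triangle inequality even for Gaussians. For centered univariate Gaussians with variances $xy$, $y$ and $1$, where $x,y>1$,
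$$d_{13}=d_{12}+d_{23}+\tfrac12(x-1)(y-1).$$
The last term exceeds both $2\sqrt{d_{12}d_{23}}$ and $2d_{12}d_{23}$. Inequality (3) has no such loss, is two-sided, and does not need Gaussian data.

**Entropy and transport.** Our proof uses the drift of Föllmer (1985), in the form developed by Lehec (2013). Lehec used it to give short proofs of Gaussian inequalities, including the transport inequality of Talagrand (1996). We also use the martingale coupling theorem of Strassen (1965) and the classical extremal property of monotone couplings (see Tchen, 1980). Gallouët et al. (2024) connected the extrapolation of Wasserstein geodesics with barycentric transport, for a different purpose. Our contribution is to combine these tools into a coordinatewise extrapolation with controlled entropy.

## 5 Are the Bounds Tight?

In this section, we describe the matching lower bounds. They are proved as Theorem 2 in Appendix B.

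**Can the constant in (3) be reduced?** No. For every $C$ and every $\xi$, a Gaussian instance attains equality.

**Is the factor $\sqrt b$ in (4) necessary?** Yes. For all $b\ge2$, $\lambda\le1/2$ and $\xi>0$, the largest possible gap satisfies
$$\sup|J-K|=\Theta\!\left(\frac{\sqrt{b\xi}+\xi}{\lambda}\right)$$
with absolute constants. This holds both in the Gaussian setting and in general, so it settles the correct order in (2).

**Could a different dimension-free inequality say more?** Fix $\lambda\in(0,1)$ and let the batch size and the data distribution vary. The closure of the set of attainable triples $(K,J,\xi)$ is exactly the region (3). Hence every inequality $f(K,J,\xi,\lambda)\le0$ with $f$ continuous that holds for all such instances follows from (3).

## 6 Conclusion

We showed that an imperfect reference moves the square root of the divergence measured by XLL by at most $\sqrt{\xi/\lambda}$, without Gaussian assumptions on the data or the reference. This is the best possible dimension-free statement, and we also determined the optimal order of the additive gap. Our results concern expected scores and do not address the sampling error of a finite test set. The exact attainable region for a fixed batch size, or for Gaussian data alone, remains open.

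## Appendix A: A Dimension-Free Connection between Joint and Correlation Divergences

We prove a more general form of (3), in which the candidate need not be Gaussian either. For any density $q_c$ on $\mathbb R^b$, define $q$, $J$ and $K$ as in Section 2.

**Theorem 1.** *Let $p$ and the reference have continuous marginal distribution functions, with $\xi<\infty$. Let $q_c$ be a positive probability density such that*
$$x\mapsto\log q_c(x)+\sum_{i=1}^b\frac{x_i^2}{2\lambda_i}\quad\text{is convex}\tag{6}$$
*for some $\lambda_1,\dots,\lambda_b\in(0,1]$. Then either $J=K=\infty$, or both are finite and*
$$\big|\sqrt J-\sqrt K\big|\le\Big(\sum_{i=1}^b\frac{\xi_i}{\lambda_i}\Big)^{1/2}.$$

**Remark 1.** For $q_c=\mathcal N(0,C)$, condition (6) means $C\succeq\operatorname{diag}(\lambda_1,\dots,\lambda_b)$. Taking all $\lambda_i=\lambda$ gives (3). If the candidate models independent observation noise, one may instead take $\lambda_i$ to be the fraction of its predictive variance at point $i$ that is due to noise.

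**Remark 2.** Condition (6) holds for every convolution $\pi*\mathcal N(0,\operatorname{diag}(\lambda_i))$. Indeed, the function in (6) is then a constant plus
$$\log\int \exp\Big(\sum_i\frac{x_if_i-f_i^2/2}{\lambda_i}\Big)\,\pi(df),$$
which is convex. So the theorem also applies to the standardized predictive distribution of a Bayesian neural network with Gaussian noise of fixed variance, without a Gaussian approximation. In that case $K$ also reflects the shape of the candidate's standardized marginals.

### A.1 Extrapolating One Coordinate

Besides the chain rule and the data processing inequality for KL divergence, we use two published results.

**Föllmer's drift** (Lehec, 2013, Proposition 1, Theorem 2 and Lemma 10). If $B$ is a standard Brownian motion on a filtered probability space and $u$ is an adapted process, then
$$\mathrm{KL}\Big(B_1+\int_0^1u_r\,dr\,\Big\|\,\gamma\Big)\le\frac12\,\mathbb E\int_0^1u_r^2\,dr.\tag{7}$$
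For every law $\nu$ with $\mathrm{KL}(\nu\|\gamma)<\infty$, there exist such a space, $B$ and $u$ for which $B_1+\int_0^1u_r\,dr\sim\nu$ and (7) is an equality.

**Strassen's theorem** (Strassen, 1965). Let $W$ and $X'$ be integrable real random variables with equal means, such that $\mathbb E(W-c)_+\le\mathbb E(X'-c)_+$ for all $c\in\mathbb R$. Then some Markov kernel produces from $W$ a variable $X$ that has the law of $X'$ and satisfies $\mathbb E[X\mid W]=W$.

**Lemma 1.** *Let $Z\sim\gamma$, and let $Y$ be a nondecreasing function of $Z$ with $\delta=\mathrm{KL}(Y\|\gamma)<\infty$. Then $\mathbb EY^2<\infty$. Moreover, for every real $t\notin(0,1)$, some Markov kernel produces from $Z$ a variable $X$ with*

1. $\mathbb E[X\mid Z]=(1-t)Z+tY$,
2. $\mathrm{KL}(X\|\gamma)\le t^2\delta$,
3. $\mathbb EX^2\le(1-t)\,\mathbb EZ^2+t\,\mathbb EY^2+2t(t-1)\delta$.

*Proof.* Take Föllmer's drift $u$ for the law of $Y$, and define
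$$U=\int_0^1u_r\,dr,\qquad Z'=B_1,\qquad Y'=B_1+U,\qquad X'=(1-t)Z'+tY'=B_1+tU.$$
Then $Z'$ has the law of $Z$, and $Y'$ has the law of $Y$. By Cauchy–Schwarz, $\mathbb EU^2\le2\delta$, so $\mathbb EY^2<\infty$.

Applying (7) to the drift $tu$ shows that $X'$ satisfies property 2. It also satisfies property 3, because $t(t-1)\ge0$ and
$$X'^2=(1-t)Z'^2+tY'^2+t(t-1)U^2.$$

It remains to couple the law of $X'$ with $W=(1-t)Z+tY$. The two variables have the same mean. Write $W=R-S$, where
$$(R,S)=\begin{cases}\big(tY,\ (t-1)Z\big)&\text{if }t\ge1,\\ \big((1-t)Z,\ -tY\big)&\text{if }t\le0.\end{cases}$$
Define $(R',S')$ from $(Z',Y')$ in the same way, so that $X'=R'-S'$. For every $c$,
$$\mathbb E(X'-c)_+=\int_{\mathbb R}\Pr(R'>r\ge S'+c)\,dr\ \ge\ \int_{\mathbb R}\big(\Pr(R'>r)-\Pr(S'+c>r)\big)_+\,dr.$$
The right-hand side depends only on the separate laws of $R'$ and $S'$, which are those of $R$ and $S$. Both $R$ and $S$ are nondecreasing functions of $Z$, so the events $\{R>r\}$ and $\{S+c>r\}$ are nested. The same calculation for $(R,S)$ is therefore an equality, and the right-hand side equals $\mathbb E(W-c)_+$.

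Strassen's theorem now gives a kernel from $W$, which is a function of $Z$, to a variable $X$ with property 1. Properties 2 and 3 hold because $X$ has the law of $X'$. ∎

### A.2 Proof of Theorem 1

*Proof.* We first define
$$a_i=\frac1{\lambda_i}-1\ge0,\qquad\Delta=\sum_i\frac{\xi_i}{\lambda_i},\qquad\psi(x)=\log q_c(x)+\sum_i\frac{x_i^2}{2\lambda_i}+\frac b2\log2\pi.$$
The function $\psi$ is convex, and $\log(\gamma_b/q_c)(x)=\frac12\sum_ia_ix_i^2-\psi(x)$.

**Passing to normal scores.** If a variable $x$ has a continuous distribution function $G$, then $G(x)$ is uniform and $G^{-1}(G(x))=x$ almost surely. Since $\xi_i<\infty$, the law $F_i$ is absolutely continuous with respect to $G_i$. Hence, almost surely under $p$, the score $Y_i$ in (1) is finite and
$$y_i=F_i^{-1}(\Phi(Z_i))=G_i^{-1}(\Phi(Y_i)).$$
Thus $Y_i$ is a nondecreasing function of $Z_i$, and $Z_i$ is a function of $Y_i$.

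The coordinatewise maps $\Phi^{-1}\circ G_i$ send $p$ to the law of $Y$ and $q$ to $q_c$. The maps $G_i^{-1}\circ\Phi$ send them back. Applying data processing in both directions gives
$$J=\mathrm{KL}(Y\|q_c),\qquad\xi_i=\mathrm{KL}(Y_i\|\gamma),\qquad\mathrm{TC}(Y)=\mathrm{TC}(Z).\tag{8}$$
By definition, $K=\mathrm{KL}(Z\|q_c)$.

**Decomposing the divergence.** We check that $|\psi|$ grows at most quadratically. Being convex, $\psi$ lies above an affine function. For the upper bound, fix $x$. By (6), there is a vector $g$ such that
$$q_c(x+h)\ge q_c(x)\exp\Big(g^\top h-\sum_i\frac{h_i^2}{2\lambda_i}\Big)\qquad\text{for all }h.$$
Integrating over $h$ gives $q_c(x)\le\prod_i(2\pi\lambda_i)^{-1/2}$, so $\psi$ lies below a quadratic function.

Now let $X$ be any random vector with finite second moments and finite $\mathrm{KL}(X_i\|\gamma)$ for all $i$. Then $\log(\gamma_b/q_c)(X)$ is integrable. The chain rule $\mathrm{KL}(X\|\gamma_b)=\mathrm{TC}(X)+\sum_i\mathrm{KL}(X_i\|\gamma)$ yields
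$$\mathrm{KL}(X\|q_c)=\underbrace{\mathrm{TC}(X)}_{T_1(X)}+\underbrace{\sum_i\Big(\mathrm{KL}(X_i\|\gamma)+\frac{a_i}2\mathbb EX_i^2\Big)}_{T_2(X)}+\underbrace{\mathbb E[-\psi(X)]}_{T_3(X)}.\tag{9}$$
This applies to $Z$, and by Lemma 1 to $Y$. The terms $T_2$ and $T_3$ are finite, and $T_1(Y)=T_1(Z)$. So $J$ and $K$ are both infinite or both finite. From here on we assume that they are finite.

**Extrapolating.** Fix $t\notin(0,1)$. Given $Z$, draw $X_1,\dots,X_b$ independently, where $X_i$ is produced from $Z_i$ by the kernel of Lemma 1 for the pair $(Z_i,Y_i)$. We bound the three terms of (9) in turn.

The product kernel sends the law of $Z$ to the law of $X$. It also sends the product of the marginals of $Z$ to the product of the marginals of $X$. By data processing and (8),
$$T_1(X)\le T_1(Z)=(1-t)T_1(Z)+tT_1(Y).$$

For the second term, we use properties 2 and 3, together with $\mathrm{KL}(Z_i\|\gamma)=0$ and $t^2=t+t(t-1)$:
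$$T_2(X)\le(1-t)T_2(Z)+tT_2(Y)+t(t-1)\sum_i(1+a_i)\xi_i.$$
The last sum equals $\Delta$.

For the third term, property 1 and Jensen's inequality give $\mathbb E\psi(X)\ge\mathbb E\psi((1-t)Z+tY)$. Outside the interval $(0,1)$, a convex function of $t$ lies above the line through its values at $0$ and $1$. Therefore
$$T_3(X)\le(1-t)T_3(Z)+tT_3(Y).$$

Adding the three bounds, we obtain
$$0\le\mathrm{KL}(X\|q_c)\le(1-t)K+tJ+t(t-1)\Delta\qquad\text{for all }t\notin(0,1).$$
Taking $t=-r$ and $t=1+r$ for $r>0$ gives, respectively,
$$J\le\Big(1+\frac1r\Big)K+(1+r)\Delta,\qquad K\le\Big(1+\frac1r\Big)J+(1+r)\Delta.$$
The infima of the right-hand sides over $r$ are $(\sqrt K+\sqrt\Delta)^2$ and $(\sqrt J+\sqrt\Delta)^2$. Hence $|\sqrt J-\sqrt K|\le\sqrt\Delta$. ∎

### A.3 Additive Gaps and Rankings

**Corollary 1.** *Let $q_c=\mathcal N(0,C)$ and $K<\infty$. Then (4) holds.*

*Proof.* By (3),
$$|J-K|=\big|\sqrt J-\sqrt K\big|\,\big(\sqrt J+\sqrt K\big)\le2\sqrt{K\xi/\lambda}+\xi/\lambda.$$

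For the other entry of the minimum, put $V=Y-Z$ and $A=C^{-1}-I$. Lemma 1 with $t=2$ and Jensen's inequality give
$$-\mathbb EZ_i^2+2\,\mathbb EY_i^2+2\,\mathbb EV_i^2=\mathbb E(2Y_i-Z_i)^2\le-\mathbb EZ_i^2+2\,\mathbb EY_i^2+4\xi_i.$$
Hence $\mathbb E\|V\|^2\le2\xi$, which is Talagrand's inequality.

The function $\log(\gamma_b/q_c)(x)$ equals $\frac12x^\top Ax$ plus a constant. So (8) and (9) give
$$J-K=\mathbb E[V^\top AZ]+\Big(\xi+\tfrac12\mathbb E[V^\top AV]\Big).$$
Since $-I\preceq A\preceq(1/\lambda-1)I$, the term in parentheses lies in $[0,\xi/\lambda]$, and $\|A\|_2\le1/\lambda$. Since $\mathbb E\|Z\|^2=b$, Cauchy–Schwarz gives $|\mathbb E[V^\top AZ]|\le\sqrt{2b\xi}/\lambda$. ∎

**Corollary 2.** *Let bars denote averages over a distribution of batches and references, chosen without using the test targets. For candidates $k=1,2$, let $J_k$, $K_k$ and $\Delta_k$ be as in Theorem 1 and its proof, and assume that their averages are finite. If the expected average XLL of candidate 1 is at least that of candidate 2, that is, if $\bar J_1\le\bar J_2$, then*
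$$\sqrt{\bar K_1}\le\sqrt{\bar K_2}+\sqrt{\bar\Delta_1}+\sqrt{\bar\Delta_2}.$$

*Proof.* The triangle inequality in $L^2$ and Theorem 1 give $\big|\sqrt{\bar J_k}-\sqrt{\bar K_k}\big|\le\sqrt{\bar\Delta_k}$ for $k=1,2$. Combining these two bounds with $\bar J_1\le\bar J_2$ proves the claim. ∎

## Appendix B: Matching Lower Bounds

An *instance* consists of a batch size, a data distribution, reference marginals and a candidate $q_c=\mathcal N(0,C)$, as in Section 2.

**Theorem 2.**

**(a)** *For every $C$ and every $\xi\ge0$, there is a Gaussian instance with $K=0$ and $J=\xi/\lambda$.*

**(b)** *For all $b\ge2$, $\lambda\in(0,1/2]$ and $\xi>0$, there is a Gaussian instance with*
$$J-K\ge\frac{\max\{\sqrt{b\xi},\,\xi\}}{6\lambda}.$$

**(c)** *Fix $\lambda\in(0,1)$. Let $\mathcal S_\lambda$ be the closure of the set of finite triples $(K,J,\xi)$ attained by instances in which $C$ has smallest eigenvalue $\lambda$. Then*
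$$\mathcal S_\lambda=\Big\{(K,J,\xi)\in[0,\infty)^3:\ \big|\sqrt J-\sqrt K\big|\le\sqrt{\xi/\lambda}\Big\}.$$

**Remark 3.** The case $\lambda=1$ is degenerate, since then $C=I$ and $J=K+\xi$. All the examples below use standard normal reference marginals, so $q=q_c$ and $Y=y$.

*Proof of (a).* Take $p=\mathcal N(d,C)$, where $Cd=\lambda d$ and $\|d\|^2=2\xi$. Then the marginal error is $\xi$, $K=0$, and $J=\frac12d^\top C^{-1}d=\xi/\lambda$. ∎

*Proof of (b).* Let $C=\lambda I+(1-\lambda)\mathbf 1\mathbf 1^\top$. Its eigenvalues are $\lambda$, with multiplicity $b-1$, and $L=1+(b-1)(1-\lambda)\ge3/2$. Hence
$$\operatorname{tr}C^{-1}-b=\frac{(b-1)(1-\lambda)}{\lambda}\Big(1-\frac\lambda L\Big)\ge\frac{b}{6\lambda}.$$
Take $p=\mathcal N(0,(1+u)I)$, where $u>0$ solves $\xi=\frac b2(u-\log(1+u))$. Since $\xi\le\min\{bu^2/4,\,bu/2\}$, we have $bu/2\ge\max\{\sqrt{b\xi},\xi\}$. Finally,
$$J-K=\xi+\frac u2\big(\operatorname{tr}C^{-1}-b\big)\ge\frac{bu/2}{6\lambda}.\qquad∎$$

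*Proof of (c).* Theorem 1 gives the inclusion $\subseteq$. We prove the reverse inclusion.

**Reducing to the boundary.** Concatenating two independent instances, with a block-diagonal $C$, adds their triples. So $\mathcal S_\lambda$ is closed under addition.

It also contains $(0,0,\theta)$ for every $\theta\ge0$. To see this, take $C=\lambda I+(1-\lambda)\mathbf 1\mathbf 1^\top$ and $p=\mathcal N(\sqrt{2\theta/b}\,\mathbf 1,C)$. The triple is $(0,\theta/L,\theta)$, and $L\to\infty$ as $b\to\infty$.

We will show that
$$\Big(\frac{\theta s^2}{\lambda},\ \frac{\theta(s+1)^2}{\lambda},\ \theta\Big)\in\mathcal S_\lambda\qquad\text{for all }\theta>0,\ s\in\mathbb R.\tag{10}$$
This suffices. Given a triple that satisfies (3) with $J\ne K$, set
$$\theta=\lambda\big(\sqrt J-\sqrt K\big)^2\le\xi,\qquad s=\frac{\sqrt K}{\sqrt J-\sqrt K}.$$
Then (10) is the triple $(K,J,\theta)$, and we add $(0,0,\xi-\theta)$ to it. Triples with $J=K$ are limits of those just obtained.

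Fix $\theta$ and $s$. All asymptotics below are for $n\to\infty$.

**The candidate.** Let $b=n+n^8$. Call the first $n$ coordinates *strong* and the others *weak*. Define
$$e=n^{-1/2}(\mathbf 1_n,0),\qquad w=n^{-3}(0,\mathbf 1_{n^8}),\qquad\ell=\sqrt{n(1-\lambda)},\qquad v=\ell e+w,$$
$$D=\operatorname{diag}(1-v_i^2),\qquad C=D+vv^\top.$$
The diagonal of $D$ equals $\lambda$ on strong coordinates and $1-n^{-6}$ on weak ones. So for large $n$, $C$ is a correlation matrix with $C\succeq\lambda I$. The vector $(1,-1,0,\dots,0)$ is an eigenvector with eigenvalue $\lambda$.

Write $\|x\|_C^2=x^\top C^{-1}x$ and $\tau=v^\top D^{-1}v\ge\|w\|^2=n^2$. The Sherman–Morrison formula gives
$$\|v\|_C^2=\frac{\tau}{1+\tau}\le1,\qquad\|e\|_C^2=\frac1\lambda-\frac{\ell^2/\lambda^2}{1+\tau}\longrightarrow\frac1\lambda.$$
For $\alpha\in\{1/n,1\}$, define
$$h_\alpha=\alpha e-\frac s\ell w=(\alpha+s)e-\frac s\ell v.$$
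Since $\ell\to\infty$,
$$\|h_\alpha\|_C^2=\frac{(\alpha+s)^2}{\lambda}+o(1).\tag{11}$$

**Two data distributions with the same copula.** We use mixtures of separated translates, a device that also appears in Fissler and Hoga (2024, Proposition 4). Let $N$ have law $q_c$ conditioned on the event
$$\mathcal E=\{x:\ |x_i|\le\sqrt n\text{ for all }i\le n\}.$$
Put $\eta=-\log q_c(\mathcal E)$. A union bound gives $\eta=\mathcal O(n\exp(-n/2))$. The vector $N$ is symmetric, $\mathrm{KL}(N\|q_c)=\eta$, and $\mathrm{KL}(N_i\|\gamma)\le\eta$ by data processing.

Let $\beta$ be an independent Bernoulli variable with mean $\varepsilon=2\theta n^{-6}$, and define
$$Y^\alpha=N+\beta\,n^3h_\alpha.$$
Both $Y^{1/n}$ and $Y^1$ have densities, and their weak coordinates coincide. On a strong coordinate, the shift is $\alpha n^{5/2}\ge n^{3/2}>2\sqrt n$. The shifted values therefore lie entirely above $[-\sqrt n,\sqrt n]$, and $Y^1_i$ is a strictly increasing function of $Y^{1/n}_i$. It follows that the two vectors have the same normal scores $Z$, and hence the same correlation divergence, which we call $K_n$.

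**Their divergences.** Let $M$ be a centered random vector, independent of $\beta$, with finite divergence from $\mathcal N(0,\Sigma)$. Conditioning on $\beta$ and using the chain rule gives
$$\mathrm{KL}\big(M+\beta h\,\|\,\mathcal N(0,\Sigma)\big)=\mathrm{KL}\big(M\|\mathcal N(0,\Sigma)\big)+\frac\varepsilon2h^\top\Sigma^{-1}h-\mathbb I(\beta;M+\beta h).\tag{12}$$
The mutual information is nonnegative and at most the entropy of $\beta$, which is $\mathcal O(n^{-6}\log n)$.

We apply (12) to the whole vector, using (11), and then to each of the $n$ strong coordinates. This gives
$$\mathrm{KL}(Y^\alpha\|q_c)=\frac{\theta(\alpha+s)^2}{\lambda}+o(1),\qquad\sum_{i\le n}\mathrm{KL}(Y_i^\alpha\|\gamma)=\theta\alpha^2+o(1).$$

The density of a weak coordinate is at most $\exp(\eta)$ times the density of $(1-\varepsilon)\gamma+\varepsilon\,\mathcal N(-s/\ell,1)$. Jensen's inequality gives $\mathrm{KL}(\nu\|\gamma)\le\log\int(d\nu/d\gamma)^2d\gamma$. Therefore, for $i>n$,
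$$\mathrm{KL}(Y_i^\alpha\|\gamma)\le2\eta+\log\Big(1+\varepsilon^2\big(\exp(s^2/\ell^2)-1\big)\Big)=\mathcal O(n^{-12}).$$
The $n^8$ weak coordinates thus contribute $o(1)$ in total, and the marginal error of $Y^\alpha$ is $\theta\alpha^2+o(1)$.

**Identifying the limit.** The instance $Y^{1/n}$ has marginal error tending to $0$ and joint divergence tending to $\theta s^2/\lambda$. Theorem 1 applied to this instance shows that $K_n\to\theta s^2/\lambda$.

The instance $Y^1$ has the same $K_n$. Its joint divergence tends to $\theta(s+1)^2/\lambda$, and its marginal error tends to $\theta$. This proves (10). ∎
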